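\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{On Doubly Exponential Rates for Completely Uncoupled Payoff-based Learning in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that payoff-based learning can reach the Nash equilibrium of a strongly monotone game doubly exponentially fast. In each round, a player takes one feasible action and sees the exact value of her own cost. She knows only her own action set, and has neither an identifier nor shared randomness. If the pseudo-gradient is twice differentiable, the error of the played action is almost surely at most $\exp(-e^{ct})$ for large $t$, where the law of $c>0$ depends only on the dimension $n$ of the game. If the pseudo-gradient is merely Lipschitz, the mean squared error is $O(\exp(-t^{1/3}/4))$. Earlier rates for this model were polynomial in $t$. With numbered coordinates and a shared random seed, the doubly exponential rate holds in mean square, with $c$ of the optimal order $\ln(n+1)/n^2$.
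\end{abstract}

\section{Introduction}\label{sec:intro}

In payoff-based learning, each player of a game must find her part of a Nash equilibrium from the costs she incurs. She sees neither gradients nor the actions and costs of the others. We ask how fast this can be done in a convex game with a strongly monotone pseudo-gradient.

For the mean squared error after $t$ rounds, Bravo, Leslie and Mertikopoulos \cite{BLM} obtained $O(t^{-1/3})$. Our starting point is the work of Tatarenko and Kamgarpour \cite{TK}, who obtained $O(t^{-1/2+\delta})$ for every $\delta>0$ with one cost evaluation per round, and $O(t^{-1})$ with two. The exponent $1/2$ also appears in \cite{DFR,BLZZ} and, for strongly variationally stable equilibria, in \cite{TK2}. The best published one-point rate known to us is $O(t^{-1+\delta})$, due to Huang and Hu \cite{HH}. Superlinear rates are known near strict equilibria of finite games \cite{LGMB}, which form a different problem class.

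The rate $t^{-1/2}$ was expected in \cite{TK} to be optimal because of the lower bound in \cite{Shamir}. That bound concerns noisy evaluations, whereas the feedback in \cite{TK} is exact. With exact feedback, numbered players can take turns to compute finite differences, which readily gives a geometric rate. A single decision maker can do much better by Newton's method \cite{Sham,Brent,DG}. In a game, however, Newton's method meets three obstacles. The rows of the Jacobian and the action sets are private. Influence may be one-sided, so a player may never learn that another exists. Finally, the players of \cite{TK} are not numbered and do not know how many they are, so they have no order in which to take turns.

We overcome these obstacles by three devices. First, players transmit their local models through very small changes of their actions. A cost function need only be continuously differentiable, so no prescribed scale makes its response nearly linear; we show that a random scale does. Second, players act in turns given by random labels. Each epoch uses fewer and fewer labels and smaller and smaller trust regions. Thus the average cost of a Newton step is bounded, and once labels collide the remaining steps are too short to do harm. Third, random probe lengths allow a player to recognize a corrupted gradient estimate, which gives global convergence.

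Several ingredients are borrowed. Shrinking the action set is taken from \cite{FKM,TK}, Josephy's Newton method for variational inequalities from \cite{FP}, and reuse of a Jacobian from \cite{Sham,Brent}. Signalling through play is familiar from multi-player bandits \cite{BP}, and the possibility of encoding a game in the low-order digits of strategies is noted in \cite{DDK}. Random time slots go back to the ALOHA protocol \cite{Abr}. Recovering several integers from one real number is the idea of real interference alignment \cite{MOMK}, and our estimate at a random scale is an elementary form of Dorronsoro's theorem \cite{Dor}.

Our main contribution is Theorem~\ref{th:main}. In the model of \cite{TK}, and without knowledge of the monotonicity constant, it gives one rule that converges faster than any power of $t$ under either smoothness assumption of that paper, and doubly exponentially under the first of them. Theorem~\ref{th:main2} shows that a numbering and a shared seed let the players match, up to a universal factor in the asymptotic number of rounds, a central planner who sees all costs.

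Section~\ref{sec:problem} states the model, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:rate} proves the theorems. Section~\ref{sec:concl} lists open questions. Supporting statements are proved in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Player $i\in[N]=\{1,\dots,N\}$ has an action set $A_i\subset\R^d$ and a cost function $J_i$. We write $A=A_1\times\dots\times A_N$, and $M(a)=(\nabla_{a^i}J_i(a))_{i\in[N]}$ for the pseudo-gradient.

\begin{assumption}\label{as:convex}
Each $A_i$ is nonempty, convex and compact. Each $J_i$ is continuously differentiable on $\R^{Nd}$ and convex in $a^i$.
\end{assumption}

\begin{assumption}\label{as:mon}
There are $\nu,K>0$ such that, for all $x,y\in A$,
\[
\langle M(x)-M(y),x-y\rangle\ge\nu\|x-y\|^2,\qquad \|M(x)-M(y)\|\le K\|x-y\|.
\]
\end{assumption}

The doubly exponential rates need one more condition.

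\begin{assumption}\label{as:smooth}
The mapping $M$ is twice differentiable.
\end{assumption}

\begin{rem}
The one-point theorem \cite[Theorem 2]{TK} requires Assumption~\ref{as:convex}, strong monotonicity on $\R^{Nd}$, and a growth condition. It also requires either Assumption~\ref{as:smooth} or a differentiable Lipschitz pseudo-gradient. In both cases Assumption~\ref{as:mon} holds.
\end{rem}

A Nash equilibrium is a point $a^*\in A$ such that each $a^{*i}$ minimizes $J_i(\cdot,a^{*-i})$ over $A_i$.

\begin{theorem}[{\cite[Proposition 1.4.2, Theorem 2.3.3]{FP}}]\label{th:VI}
A continuous, strongly monotone mapping $T$ on a nonempty closed convex set $Y$ has exactly one point $y^*\in Y$ solving the variational inequality $VI(Y,T)$, that is, satisfying $\langle T(y^*),y-y^*\rangle\ge0$ for all $y\in Y$. Under Assumptions~\ref{as:convex} and~\ref{as:mon}, the solution $a^*$ of $VI(A,M)$ is the unique Nash equilibrium.
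\end{theorem}

Let $n\le Nd$ be the dimension of $A$, and assume $n\ge1$. Players with a single action can be ignored. Every other player privately chooses affine coordinates on the affine hull of her set in which it contains the cube $[-1,1]^{\dim A_i}$. This preserves the assumptions, with new constants, and changes distances by bounded factors, which all our final estimates absorb. We therefore assume $[-1,1]^n\subseteq A\subset\R^n$. By convexity,
\begin{equation}\label{eq:feas}
(1-\eps)x+u\in A\qquad\text{whenever }x\in A,\quad \|u\|_\infty\le\eps\le1.
\end{equation}
Each coordinate $p\in[n]$ has an owner $i$, and $M_p=\partial_pJ_i$. The unit vectors are $e_1,\dots,e_n$, and $e_0=0$.

In round $t=1,2,\dots$, player $i$ plays $a^i(t)\in A_i$ and observes the real number $J_i(a(t))$. We consider two settings.
\begin{itemize}
\item \emph{Anonymous players} ($j=1$). A player knows only her action set, the round number and her own history. All players use the same rule, with independent randomness.
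\item \emph{Coordinated players} ($j=2$). In addition, a player knows $n$ and the indices of her coordinates, and the players share a random seed drawn before play.
\end{itemize}

Below, $C$ denotes constants that depend only on the game and may change between occurrences. ``Large $k$'' means $k$ beyond a threshold that depends only on the game.

\section{Proposed Learning Algorithm}\label{sec:alg}

Player $i$ maintains a state $\mu^i\in A_i$. Play is divided into epochs $k=1,2,\dots$, with parameters
\begin{equation}\label{eq:par}
B_k=2^k,\qquad P_k=\lceil B_k^{1/2}\rceil,\qquad \gamma_k=\frac1k,\qquad \Delta_k=\exp(-B_k^{1/3}),\qquad \eps_k=2^{-2^{B_k^2}}.
\end{equation}
Within an epoch we omit the index $k$ and write $x^\circ=(1-\eps)x$. Let $m=1$ if $j=1$ and $m=n$ if $j=2$, and put
\[
\kappa=m+\tfrac12,\qquad \rho_{k,l}=\Delta_k^{\kappa^l}\quad(l=0,\dots,B_k).
\]
Algorithm~\ref{alg} combines two subroutines, described next. A draw for a coordinate is made by its owner, and draws are independent unless stated otherwise.

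\begin{algorithm}[ht]
\caption{Payoff-based Newton learning, as run by player $i$}\label{alg}
\begin{algorithmic}
\Require The set $A_i$ and any initial state $\mu^i\in A_i$.
\State If $j=1$, draw $\xi_q$ uniformly from $(0,1]$ for each own coordinate $q$, once and for all.
\For{$k=1,2,\dots$}
\State Perform $P_k$ gradient steps (the \emph{gradient phase}).
\For{$l=1,\dots,B_k$}
\State If $j=1$, set $L=\lceil(B_k/l)^{1/3}\rceil$ and give coordinate $q$ the label $\lceil L\xi_q\rceil$.
\State If $j=2$, set $L=n$ and give coordinate $q$ the label $q$.
\State Perform a Newton block with these labels and radius $\rho_{k,l-1}$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Gradient step.}
Let $x$ be the joint state. If $j=1$, there are $P$ slots and each coordinate draws one uniformly. If $j=2$, there are $n$ slots and coordinate $q$ takes slot $q$. Each coordinate also draws $\alpha_q$ uniformly from $\{1,\dots,1/\eps\}$ and sets $\delta_q=\eps^{\alpha_q}$.

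The players play $x^\circ$. Then, for each slot, they play $x^\circ+\sum_q\delta_qe_q$, the sum being over the coordinates in that slot. The owner of $p$ subtracts her cost at $x^\circ$ from her cost in the slot of $p$, and divides by $\delta_p$ to obtain $g_p$. If $|g_p|\le1/(2\eps)$ for all her coordinates, player $i$ moves to $\Proj_{A_i}[x^i-\gamma g^i]$. Otherwise she keeps her state.

\paragraph{Newton block.}
Let $y_0$ be the starting state and $\rho$ the radius. In this description $p,q\in[L]$ are labels. An instruction to add a multiple of $e_q$ is carried out by every coordinate labelled $q$, each with its own multiple, and by nobody if $q$ is unused. ``Rounding'' means taking a nearest point of the grid $\mathcal G=\eps\mathbb Z\cap[-1/\eps,1/\eps]$. All ties are broken by a fixed rule.

\emph{1. Jacobian.} The players play $y_0^\circ+\frac\eps2(e_p+e_q)$ for $0\le p\le q\le L$. The owner $i$ of $p$ computes, for all $q$,
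\begin{equation}\label{eq:H}
H_{pq}=\frac4{\eps^2}\Big[J_i\big(y_0^\circ+\tfrac\eps2(e_p+e_q)\big)-J_i\big(y_0^\circ+\tfrac\eps2e_p\big)-J_i\big(y_0^\circ+\tfrac\eps2e_q\big)+J_i(y_0^\circ)\Big].
\end{equation}
If $|H_{pq}|\ge1/k$, she rounds it to $\hat H_{pq}$ and \emph{listens to} $q$. Otherwise she sets $\hat H_{pq}=0$.

\emph{2. Calibration.} A \emph{record} consists of a set $I\subseteq[L]$, two vectors in $\mathcal G^I$, a matrix in $\mathcal G^{I\times[L]}$ and a subset of $\mathcal G^I$. A \emph{message} is a set of records. There are finitely many messages, numbered $0,\dots,W$ in a way that depends only on $k$ and $L$. Put
\begin{equation}\label{eq:eta}
\eta=\eps^3(2W+1)^{-L-4},\qquad S=\eta^{-3}.
\end{equation}
Each coordinate draws uniformly
\[
z_q\in y^\circ_{0,q}+[-\eps/4,\eps/4],\qquad\lambda_q\in[1,2],\qquad s_q\in\{S+1,\dots,2S\},
\]
and sets $h_q=\lambda_q2^{-s_q}$. If $j=2$, all $s_q$ equal one common draw; this is the only use of the shared seed. The players play $z$ and then $z+h_qe_q$ for $q\in[L]$. Player $i$ stores $G_{iq}=J_i(z+h_qe_q)-J_i(z)$.

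The calibration allows an \emph{exchange}, in which each coordinate $q$ sends a message $w_q\in\{0,\dots,W\}$. The labels are divided into groups: $L$ singletons if $j=1$, and the single group $[L]$ if $j=2$. For each group $Q$, the players play $a=z+\sum_{q\in Q}w_qh_qe_q$. Player $i$ decodes a vector $w'\in\{0,\dots,W\}^Q$ that minimizes
\begin{equation}\label{eq:dec}
\Big|J_i(a)-J_i(z)-\sum_{q\in Q}G_{iq}w'_q\Big|,
\end{equation}
and retains $w'_q$ only if she listens to $q$.

\emph{3. Newton steps.} The following is repeated $m$ times, with $y$ denoting the current state.
\begin{enumerate}
\item[(a)] The players play $y^\circ$ and then $y^\circ+\eps e_p$ for $p\in[L]$. The owner $i$ of $p$ rounds $y_p$ to $\hat y_p$ and $[J_i(y^\circ+\eps e_p)-J_i(y^\circ)]/\eps$ to $\hat g_p$.
\item[(b)] Player $i$ starts with one record, containing her labels, her parts of $\hat y$ and $\hat g$, her rows of $\hat H$, and the grid points of $A_i$. Then $L-1$ exchanges take place. In each, she sends the set of records she holds through all her coordinates, and adds to it the records in the messages she retains.
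\item[(c)] Let $I$ be the set of all labels in her records, and $\hat A_I$ the product of the convex hulls of their sets of grid points. She solves the variational inequality on $\hat A_I$ for the mapping
\[
x\mapsto\Big(\hat g_p+\sum_{q\in I}\hat H_{pq}(x_q-\hat y_q)\Big)_{p\in I}.
\]
Her new state is the projection of her part of the solution onto $\{x^i\in A_i:\|x^i-y_0^i\|\le\rho\}$. If two of her records share a label, or there is no unique solution, she keeps her state.
\end{enumerate}
A player whose own coordinates share a label follows the schedule, sends the message $0$ and keeps her state.

\medskip
We call a block \emph{proper} if all $n$ coordinates have distinct labels. Then $L\ge n$, and unused labels give $H_{pq}=0$ and are not listened to. In a proper block we may therefore identify the used labels with the coordinates.

Three facts hold whether or not a block is proper and its messages are decoded correctly. First, $Wh_q\le W2^{-S}\le W\eta^3\le\eps/4$. By \eqref{eq:feas}, \emph{every action is feasible and lies within $C\eps$ of the current state or of the starting state of the current block}. Second, $\rho_{k,l+1}\le\rho_{k,l}/2$ for large $k$, so
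\begin{equation}\label{eq:tail}
\text{during blocks }l+1,\dots,B_k\text{ the state stays within }2\sqrt N\rho_{k,l}\text{ of its value before them.}
\end{equation}

Third, the schedule is deterministic. If $j=1$, a block takes $\frac32L^2+\frac52L+3\le7L^2$ rounds. An epoch then takes at most
\[
P(P+1)+28\sum_{l\le B}(B/l)^{2/3}\le3B+84B=87B
\]
rounds. If $j=2$, a block takes $\frac52n^2+\frac52n+2$ rounds and the gradient phase takes $P(n+1)$, so an epoch takes at most $3(n+1)^2B$. Hence a round $t$ in epoch $k+1$ satisfies
\begin{equation}\label{eq:time}
t\le348B_k\quad(j=1),\qquad t\le12(n+1)^2B_k\quad(j=2).
\end{equation}

The next two lemmas describe what the players learn from their costs.

\begin{lem}\label{lem:grad}
Let Assumptions~\ref{as:convex} and~\ref{as:mon} hold and let $k$ be large. For a gradient step from $x$ to $x'$ there is an event, of probability at least $1-2n\eps$ given the past, on which
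\[
\|x'-a^*\|\le(1+K\gamma)\|x-a^*\|+C\eps.
\]
On this event we call the step \emph{clean}. If the slots of the coordinates are distinct, the step is clean and
\[
\|x'-a^*\|\le(1-\nu\gamma/2)\|x-a^*\|+C\eps.
\]
\end{lem}
The proof is given in Appendix~\ref{app:grad}.

Let $H^*=DM(a^*)$. We call a block \emph{reliable} if every player correctly decodes every coordinate she listens to, whatever messages are sent.

\begin{lem}\label{lem:channel}
Let Assumptions~\ref{as:convex}--\ref{as:smooth} hold and let $k$ be large. In a proper block with $\|y_0-a^*\|\le\Delta$,
\[
\|\hat H-H^*\|\le C(\|y_0-a^*\|+\eps).
\]
Given the past, such a block is reliable with probability at least $1-C\eps$.
\end{lem}
The proof is given in Appendix~\ref{app:channel}.

\section{Convergence Analysis}\label{sec:rate}

\subsection{Anonymous Players ($j=1$)}

We begin with three propositions that hold in both settings. The first gives global convergence and does not depend on the success of any Newton block.

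\begin{prop}\label{prop:global}
Let Assumptions~\ref{as:convex} and~\ref{as:mon} hold and let $k$ be large. The state $y$ at the end of the gradient phase of epoch $k$ satisfies $\E\|y-a^*\|^2\le\Delta_k^4$. If $j=2$, then $\|y-a^*\|\le\Delta_k^2$ surely. Moreover, every round $t$ of epoch $k+1$ satisfies $\E\|a(t)-a^*\|^2\le C\Delta_k^2$.
\end{prop}
Appendix~\ref{app:global} contains the proof.

\begin{prop}\label{prop:block}
Let Assumptions~\ref{as:convex}--\ref{as:smooth} hold and let $k$ be large. Suppose a proper, reliable block of radius $\rho\le\Delta_k$ starts within $r$ of $a^*$, where $\rho_{k,B_k}\le r\le\rho$. Then all its actions are within $2r$ of $a^*$, and its final state is within $r^\kappa$ of $a^*$.
\end{prop}
Appendix~\ref{app:block} contains the proof.

Put $\vartheta=\min_{p\ne q}|\xi_p-\xi_q|^3$ if $j=1$ and $n\ge2$, and $\vartheta=1$ otherwise. Almost surely $\vartheta>0$. Every block with $l\le\vartheta B_k$ is proper. This is clear for $j=2$, and for $j=1$ it holds because $|L\xi_p-L\xi_q|\ge1$ for $p\neq q$.

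We call epoch $k$ \emph{good} if all its gradient steps are clean, its gradient phase ends within $\Delta_k$ of $a^*$, and each of its proper blocks that starts within $\Delta_k$ of $a^*$ is reliable. Under Assumptions~\ref{as:convex}--\ref{as:smooth}, the two lemmas, Proposition~\ref{prop:global} and Markov's inequality give, for large $k$,
\begin{equation}\label{eq:bad}
\Pr\{\text{epoch $k$ is not good}\}\le
\begin{cases}CB_k\eps_k+\Delta_k^2,&j=1,\\ CB_k\eps_k,&j=2.\end{cases}
\end{equation}

\begin{prop}\label{prop:epochs}
Let Assumptions~\ref{as:convex}--\ref{as:smooth} hold, and let $k$ exceed a threshold that depends only on the game and on $\vartheta>0$. If epochs $k$ and $k+1$ are good, then every round $t$ of epoch $k+1$ satisfies
\[
\|a(t)-a^*\|\le\exp(-\kappa^{\vartheta B_k}).
\]
\end{prop}
Appendix~\ref{app:epochs} contains the proof.

\begin{theorem}\label{th:main}
Let anonymous players follow Algorithm~\ref{alg} in a game satisfying Assumptions~\ref{as:convex} and~\ref{as:mon}. Then $a(t)\to a^*$ almost surely, and
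\[
\E\|a(t)-a^*\|^2=O\big(\exp(-t^{1/3}/4)\big).
\]
If Assumption~\ref{as:smooth} also holds, then almost surely, for all sufficiently large $t$,
\[
\|a(t)-a^*\|\le\exp\big(-e^{\vartheta t/1000}\big).
\]
The law of $\vartheta$ depends only on $n$, and $\Pr\{\vartheta\ge\delta^3n^{-6}\}\ge1-\delta$ for every $\delta\in(0,1)$.
\end{theorem}

\begin{proof}
Let $t$ belong to epoch $k+1$, with $k$ large. By Proposition~\ref{prop:global} and \eqref{eq:time},
\[
\E\|a(t)-a^*\|^2\le C\exp\big(-2(t/348)^{1/3}\big)\le C\exp(-t^{1/3}/4).
\]
These bounds are summable, so $a(t)\to a^*$ almost surely.

Now let Assumption~\ref{as:smooth} hold. The probabilities in \eqref{eq:bad} are summable. By the Borel--Cantelli lemma, almost surely all but finitely many epochs are good. Proposition~\ref{prop:epochs} with $\kappa=3/2$ and \eqref{eq:time} then give
\[
\|a(t)-a^*\|\le\exp\big(-(3/2)^{\vartheta t/348}\big)
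\]
for all sufficiently large $t$. The stated bound follows since $\ln(3/2)/348>1/1000$.

Finally, each pair $p\ne q$ has $|\xi_p-\xi_q|<\delta/n^2$ with probability at most $2\delta/n^2$, and there are fewer than $n^2/2$ pairs.
\end{proof}

\subsection{Coordinated Players ($j=2$)}

Here slots and labels never collide, and an exchange takes one round. One Jacobian can therefore serve $n$ Newton steps within $O(n^2)$ rounds.

\begin{theorem}\label{th:main2}
Let coordinated players follow Algorithm~\ref{alg} in a game satisfying Assumptions~\ref{as:convex}--\ref{as:smooth}. Then, for all sufficiently large $t$,
\[
\E\|a(t)-a^*\|^2\le\exp\Big(-\big(n+\tfrac12\big)^{t/(12(n+1)^2)}\Big).
\]
Almost surely, $\|a(t)-a^*\|$ satisfies the same bound for all sufficiently large $t$.
\end{theorem}

\begin{proof}
We have $\vartheta=1$ and $\kappa=n+\frac12$, so the threshold in Proposition~\ref{prop:epochs} is deterministic. Let $t$ belong to epoch $k+1$, with $k$ large. That proposition, \eqref{eq:bad} and the boundedness of $A$ give
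\[
\E\|a(t)-a^*\|^2\le\exp(-2\kappa^{B_k})+CB_k2^{-2^{B_k^2}}\le\exp(-\kappa^{B_k}).
\]
Now apply \eqref{eq:time}. The almost sure statement follows from the Borel--Cantelli lemma as before.
\end{proof}

\subsection{Discussion}

The following benchmark shows how far such rates can go. Its games have identical costs, so it is a fact about minimizing one function. We prove it only to make the optimality claims self-contained.

\begin{prop}\label{prop:lower}
Let $A_i=[-1,1]^d$ and $n=Nd$. Consider any measurable, possibly randomized rule that selects $a(t)$ from the past actions and costs of all players. There is a game satisfying Assumptions~\ref{as:convex}--\ref{as:smooth}, with $\nu=1/2$ and $K=3/2$, in which, with probability at least $1/2$,
\[
\|a(t)-a^*\|\ge\exp\big(-(n+1)^{320t/(n+1)^2}\big)\qquad\text{for all }t\ge t_0(n).
\]
\end{prop}
Appendix~\ref{app:lower} contains the proof.

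Thus the doubly exponential form of Theorem~\ref{th:main} cannot be improved. For coordinated players, the optimal number of rounds needed for accuracy $\tau$ is, as $\tau\to0$,
\[
\Theta\Big(\frac{n^2}{\ln(n+1)}\,\ln\ln\frac1\tau\Big)
\]
with universal constants. Two-point feedback changes only these constants, since a central planner can simulate it in two rounds. Some smoothness beyond Assumption~\ref{as:mon} is also needed: with only a Lipschitz gradient, minimization from exact values takes order $\ln(1/\tau)$ evaluations in the worst case \cite[Appendix D]{Dorn}.

Our theorems describe what exact payoffs allow in principle. Algorithm~\ref{alg} uses extremely small perturbations, unbounded precision and heavy local computation. It does not tolerate noise, and we claim no regret bound. The time at which the rates set in depends on the game and, for $j=1$, on the random draws.

\section{Conclusion}\label{sec:concl}

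Players who see only their own exact costs, and know nothing about one another, can learn the equilibrium of a smooth strongly monotone game at a doubly exponential rate. For coordinated players, the exponent has the optimal order in the dimension.

We do not know whether anonymous players can attain that same exponent. It would also be useful to determine the least numerical precision with which a doubly exponential rate is possible.

\appendix

\section{Auxiliary Results}

The first lemma says that a function is nearly affine at most positions and scales.

\begin{lem}\label{lem:affine}
Let $F\in C^1(\R^n)$ have compact support, let $W\ge1$, and let $u\in[0,2W]^n$. Define
\[
\mathcal R_h(z,u)=\frac1h\Big[F(z+hu)-F(z)-\sum_{r=1}^nu_r\big(F(z+he_r)-F(z)\big)\Big].
\]
Then $\sum_{s\in\mathbb Z}\int\mathcal R_{2^{-s}}(z,u)^2\,dz\le C_nW^4\int\|\nabla F\|^2$, where $C_n$ depends only on $n$.
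\end{lem}

\begin{proof}
The Fourier transform of $\mathcal R_h(\cdot,u)$ is that of $F$ multiplied by
\[
\frac1h\Big[e^{\mathrm ih\langle\omega,u\rangle}-1-\sum_ru_r(e^{\mathrm ih\omega_r}-1)\Big].
\]
The first-order terms cancel, so this multiplier has modulus at most $C_nW^2\min\{h\|\omega\|^2,h^{-1}\}$. Sum its square over dyadic $h$, separately for $h\le1/\|\omega\|$ and $h>1/\|\omega\|$. Both geometric series are at most $C_nW^4\|\omega\|^2$. Plancherel's theorem completes the proof.
\end{proof}

The second is a Remez-type inequality, used only for Proposition~\ref{prop:lower}.

\begin{lem}[\cite{BG}]\label{lem:remez}
Let $\mathcal K$ be a convex body of dimension $D$, and let $\mathcal E\subseteq\mathcal K$ be measurable with relative volume at least $\rho>0$. Every real polynomial $\pi$ of degree at most $n$ satisfies $\sup_{\mathcal K}|\pi|\le(4D/\rho)^n\sup_{\mathcal E}|\pi|$.
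\end{lem}

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

Fix a coordinate $p$ with owner $i$. Let $\tilde x$ be $x^\circ$ plus the probes of the other coordinates in the slot of $p$, and put $I_p=J_i(\tilde x)-J_i(x^\circ)$. Then
\[
g_p=\int_0^1M_p(\tilde x+\theta\delta_pe_p)\,d\theta+\frac{I_p}{\delta_p},
\]
and the integral is within $C\eps$ of $M_p(x)$. The number $I_p$ does not depend on $\alpha_p$, and at most two values of $\alpha_p$ place $|I_p|\eps^{-\alpha_p}$ in the interval $(\eps,1/\eps)$. Define the step to be clean if this happens for no $p$. This event has conditional probability at least $1-2n\eps$.

In a clean step with $k$ large, each $g_p$ either exceeds $1/(2\eps)$ in modulus, or is within $C\eps$ of $M_p(x)$ and passes the test. So each player stays, or moves with an estimate that is accurate up to $C\eps$. Theorem~\ref{th:VI} gives $a^{*i}=\Proj_{A_i}[a^{*i}-\gamma M^i(a^*)]$, where $M^i$ is the part of $M$ belonging to player $i$. In both cases, therefore,
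\[
\|x'^{\,i}-a^{*i}\|\le\|x^i-a^{*i}\|+\gamma\|M^i(x)-M^i(a^*)\|+C\eps.
\]
Taking the Euclidean norm over $i$ proves the first inequality.

If the slots are distinct, all $I_p$ vanish. The step is then clean and every player moves, so
\[
\|x'-a^*\|\le(1-2\nu\gamma+K^2\gamma^2)^{1/2}\|x-a^*\|+C\eps.
\]
The factor is at most $1-\nu\gamma/2$ once $\gamma\le\nu/K^2$. \qed

\section{Proof of Lemma~\ref{lem:channel}}\label{app:channel}

The Jacobian $DM$ is continuous on the compact set $A$ and differentiable at $a^*$. Hence
\begin{equation}\label{eq:calm}
\|DM(x)-H^*\|\le C\|x-a^*\|\qquad(x\in A).
\end{equation}
The quotient \eqref{eq:H} is the average of $\partial_qM_p(y_0^\circ+\frac\eps2(\theta e_p+\theta'e_q))$ over $\theta,\theta'\in[0,1]$. Consequently
\[
|H_{pq}-H^*_{pq}|\le C(\|y_0-a^*\|+\eps)=o(1/k).
\]
For large $k$, it follows that $|H_{pq}|\ge1/k$ exactly when $H^*_{pq}\ne0$, and that rounding changes $H_{pq}$ by at most $\eps$. This proves the bound on $\hat H$.

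Suppose player $i$ listens to $q$. Then $H^*_{pq}\ne0$ for one of her coordinates $p$. By \eqref{eq:calm}, on the cube $y_0^\circ+[-\eps,\eps]^n\subseteq A$ the function $\partial_qM_p$ has constant sign and modulus at least $c_0=|H^*_{pq}|/2$. There are at most $Nn$ pairs $(i,q)$, so it suffices to treat this one.

Let $Q$ be the group of $q$. Its members share the scale $h=2^{-s_q}$. Define
\[
v_r=\frac{J_i(z+he_r)-J_i(z)}h.
\]
The vector $v$ depends on $(z,h)$ and is independent of $\lambda$. For $w\in\{0,\dots,W\}^Q$, write $u(w)=\sum_{r\in Q}\lambda_rw_re_r$. We show that each of the following three properties fails with probability at most $C\eps$.

\emph{(i) For all $w\in\{0,\dots,W\}^Q$,}
\begin{equation}\label{eq:lin}
\Big|\frac{J_i(z+hu(w))-J_i(z)}h-\sum_{r\in Q}v_r\lambda_rw_r\Big|\le\eta.
\end{equation}
Fix a smooth function $\chi$ that is supported in $[-1,1]^n$ and equals $1$ on $[-\frac12,\frac12]^n$. Set
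\[
F(x)=\chi\big((x-y_0^\circ)/\eps\big)\big(J_i(x)-J_i(y_0^\circ)\big).
\]
Since $\nabla J_i$ is bounded on $A$, we have $\|\nabla F\|\le C$ and $\int\|\nabla F\|^2\le C\eps^n$. Since $2Wh\le\eps/4$, the cutoff equals $1$ at all points involved in \eqref{eq:lin}, whose left side is thus $|\mathcal R_h(z,u(w))|$.

Condition on $\lambda$. The density of $z$ is $(2/\eps)^n$, and $h$ is uniform on $S$ dyadic values. Lemma~\ref{lem:affine} therefore gives $\E\,\mathcal R_h(z,u(w))^2\le CW^4/S$. By Markov's inequality, \eqref{eq:eta} and $L\ge n$, property (i) fails with probability at most
\[
\frac{CW^4(W+1)^n}{S\eta^2}=CW^4(W+1)^n\eta\le C\eps^3.
\]

\emph{(ii) $|v_q|\ge\eps^2$.} Fix $h$ and all entries of $z$ except $z_p$. Then
\[
\frac{\partial v_q}{\partial z_p}=\frac{M_p(z+he_q)-M_p(z)}h
\]
has constant sign and modulus at least $c_0$. As $z_p$ is uniform on an interval of length $\eps/2$, property (ii) fails with probability at most $4\eps/c_0$.

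\emph{(iii) Every $\zeta\in\{-W,\dots,W\}^Q$ with $\zeta_q\ne0$ satisfies $|\sum_{r\in Q}v_r\lambda_r\zeta_r|>5nW\eta$.} Fix $(z,h)$ satisfying (ii), and fix $\lambda_r$ for $r\ne q$. For a given $\zeta$, the violating values of $\lambda_q$ lie in an interval of length at most $10nW\eta/\eps^2$. There are at most $(2W+1)^n$ vectors $\zeta$, so the total probability is at most $10n\eps$.

Assume (i) and (iii). Applying \eqref{eq:lin} to unit vectors gives $|G_{ir}/h-v_r\lambda_r|\le\eta$. So at the transmitted vector $w$, the objective \eqref{eq:dec} is at most $h(1+nW)\eta$. The same then holds at the minimizer $w'$, and hence
\[
\Big|\sum_{r\in Q}v_r\lambda_r(w_r-w'_r)\Big|\le2(1+nW)\eta+nW\eta\le5nW\eta.
\]
By (iii), $w'_q=w_q$. This holds for all $w$ simultaneously, so it also covers messages that depend on earlier exchanges. \qed

\section{Proof of Proposition~\ref{prop:global}}\label{app:global}

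In a gradient step, let $\theta=1-\nu\gamma/2$ if the slots are distinct, and $\theta=1+K\gamma$ otherwise. The variable $\theta$ is independent of the past. Slots collide with probability at most $n^2/P=o(\gamma)$, so for large $k$
\[
\E\theta^2\le(1-\nu\gamma/2)^2+4n^2/P\le(1-\nu\gamma/4)^2.
\]
By Lemma~\ref{lem:grad} and the boundedness of $A$,
\[
\|x'-a^*\|\le\theta\|x-a^*\|+C\eps+C\mathbf 1\{\text{the step is not clean}\}.
\]
With $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$, Minkowski's inequality gives
\begin{equation}\label{eq:L2}
\|x'-a^*\|_{L^2}\le(1-\nu\gamma/4)\|x-a^*\|_{L^2}+C\sqrt\eps.
\end{equation}
After $P$ steps the error in $L^2$ is at most $Ce^{-\nu P/(4k)}+CP\sqrt\eps$. By \eqref{eq:par}, this is at most $\Delta_k^2$ for large $k$. If $j=2$, the slots are always distinct and the same computation holds surely.

By \eqref{eq:tail} with $l=0$, all states during the blocks of epoch $k$ have error at most $C\Delta_k$ in $L^2$. By \eqref{eq:L2}, the gradient phase of epoch $k+1$ adds at most $CP_{k+1}\sqrt{\eps_{k+1}}\le\Delta_k$ to this bound. During the blocks of epoch $k+1$ the bound is $C\Delta_{k+1}$. Each action of that epoch is within $C\eps_{k+1}$ of the corresponding state, which proves the last claim. \qed

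\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

Since $r\ge\exp(-B^{1/3}\kappa^B)$, we have $\sqrt\eps\le r^{m+1}$ for large $k$. Lemma~\ref{lem:channel} then gives $\|\hat H-H^*\|\le Cr$. Strong monotonicity gives $\langle DM(x)u,u\rangle\ge\nu\|u\|^2$ in the interior of $A$, and by continuity at $a^*$. Thus $\langle\hat Hu,u\rangle\ge\frac\nu2\|u\|^2$ for large $k$.

Consider a Newton step from a state $y$ with $\|y-a^*\|\le r$. Let $\hat A\subseteq A$ be the product of the convex hulls of the grid points of the sets $A_i$, and let $T(x)=\hat g+\hat H(x-\hat y)$. By Theorem~\ref{th:VI}, $VI(\hat A,T)$ has a unique solution $x^+$.

We first check that each player computes her part of $x^+$. Draw an arrow from $i'$ to $i$ if $i$ listens to a coordinate of $i'$. There are at most $n\le L$ players, and the block is reliable. After $L-1$ exchanges, player $i$ therefore holds exactly the true records of herself and of the players with a directed path to her. Their set of coordinates $I$ satisfies $\hat H_{pq}=0$ for $p\in I$, $q\notin I$. Since $\hat A$ is a product, the restriction of $x^+$ to $I$ solves her variational inequality. That solution is unique, because principal submatrices of $\hat H$ are also positive definite.

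Next we estimate $x^+-a^*$. Let $\hat a$ be the rounding of $(1-\eps)a^*$. By \eqref{eq:feas}, $\hat a\in\hat A$, and $\|\hat a-a^*\|\le C\eps$. We have $\langle T(x^+),x^+-\hat a\rangle\le0$ and $\langle M(a^*),x^+-a^*\rangle\ge0$. As $\|T\|\le C$ on $A$,
\begin{align*}
\tfrac\nu2\|x^+-a^*\|^2&\le\langle T(x^+)-T(a^*),x^+-a^*\rangle\\
&\le\langle T(x^+),\hat a-a^*\rangle+\langle M(a^*)-T(a^*),x^+-a^*\rangle\\
&\le C\eps+\|M(a^*)-T(a^*)\|\,\|x^+-a^*\|.
\end{align*}
Also $\|\hat g-M(y)\|+\|\hat y-y\|\le C\eps$. Together with \eqref{eq:calm}, this gives
\begin{align*}
\|M(a^*)-T(a^*)\|&\le\|M(a^*)-M(y)-H^*(a^*-y)\|+\|\hat H-H^*\|\,\|y-a^*\|+C\eps\\
&\le Cr\|y-a^*\|+C\eps.
\end{align*}
Hence, for a constant $C_1\ge1$,
\[
\|x^+-a^*\|\le C_1r\|y-a^*\|+C_1r^{m+1}.
\]
Because $\|y_0-a^*\|\le r\le\rho$, the set onto which player $i$ projects contains $a^{*i}$. So the projections do not increase the error.

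By induction, the error after $s\le m$ steps is at most $(2C_1)^sr^{s+1}$. For large $k$ this is at most $r$, as the induction requires, and for $s=m$ it is at most $r^{m+1/2}=r^\kappa$. All actions are within $r+C\eps\le2r$ of $a^*$. \qed

\section{Proof of Proposition~\ref{prop:epochs}}\label{app:epochs}

Put $l_k=\lfloor\vartheta B_k\rfloor$ and $R_k=\rho_{k,l_k}=\exp(-B_k^{1/3}\kappa^{l_k})$. The sequence $R_k$ decreases.

The gradient phase of epoch $k$ ends within $\rho_{k,0}=\Delta_k$ of $a^*$. If block $l\le l_k$ starts within $\rho_{k,l-1}$ of $a^*$, then it is proper and reliable. By Proposition~\ref{prop:block} it ends within $\rho_{k,l}$. So the error after block $l_k$ is at most $R_k$. The later blocks may fail in any way, but by \eqref{eq:tail} the epoch ends with error at most $CR_k$.

All gradient steps of epoch $k+1$ are clean, and $P_{k+1}\eps_{k+1}\le R_k$. By Lemma~\ref{lem:grad}, the states and actions of that gradient phase have error at most
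\[
C(1+K\gamma_{k+1})^{P_{k+1}}R_k\le Ce^{P_{k+1}}R_k\le\sqrt{R_k}.
\]
The last inequality holds beyond a threshold depending on the game and $\vartheta$, because $\ln(1/R_k)$ grows exponentially in $B_k$.

Define $r_l=\min\{\sqrt{R_k},\rho_{k+1,l}\}$. Then $r_l\ge\rho_{k+1,B_{k+1}}$ and $r_{l-1}^\kappa\le r_l$. Since epoch $k+1$ is good, its first block starts within $r_0$ of $a^*$. By Proposition~\ref{prop:block} and induction, each block $l\le l_{k+1}$ starts within $r_{l-1}$, plays within $2\sqrt{R_k}$, and ends within $r_l$ of $a^*$. By \eqref{eq:tail}, the remaining actions have error at most $CR_{k+1}$.

Thus every action of epoch $k+1$ has error at most
\[
C\sqrt{R_k}=C\exp\big(-\tfrac12B_k^{1/3}\kappa^{l_k}\big)\le\exp(-\kappa^{l_k+1})\le\exp(-\kappa^{\vartheta B_k}),
\]
provided $k$ is large. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We first show that order $n^2$ values do not locate the minimizer of a random quadratic; compare \cite{BHSW} for gradient queries. We then nest such quadratics, in the spirit of the classical perturbation argument of \cite{BWW}. In this appendix, constants depend only on $n$.

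Equip the symmetric $(n+1)\times(n+1)$ matrices with the Frobenius norm, and let $D$ be the dimension of this space. Write $\bar x=(x,1)$, $f_\Theta(x)=\frac12\bar x^\top\Theta\bar x$ and $\sym Z=(Z+Z^\top)/2$. Let $\Pi$ delete the last coordinate, and let $\Theta_\circ$ be the upper left $n\times n$ block of $\Theta$.

Call $\Theta$ \emph{admissible} if it is within $1/4$ of $\Theta_0=\operatorname{diag}(I_n,0)$. Then $\|\Theta_\circ^{-1}-I\|_{\rm op}\le1/3$, and $f_\Theta$ has a unique minimizer $x(\Theta)$, of norm at most $1$. If $\Theta$ and $\Theta+E$ are admissible, their optimality conditions give
\begin{equation}\label{eq:shift}
x(\Theta+E)-x(\Theta)=-(\Theta+E)_\circ^{-1}\,\Pi E\,\bar x(\Theta).
\end{equation}
Put $b=\max\{1,\lfloor n/4\rfloor\}$ and $\beta=b(n+4)$.

\begin{lem}\label{lem:quad}
Let $\Theta$ be uniform on a ball $\mathcal B$ of admissible matrices, with sufficiently small radius $\rho$. Let each point $a_t$ be a measurable function of $f_\Theta(a_1),\dots,f_\Theta(a_{t-1})$. With probability at least $1-C\rho$, we have $\|a_t-x(\Theta)\|>\rho^\beta$ for all $t\le b^2$.
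\end{lem}

\begin{proof}
Let $U_t$ be the orthogonal complement of $\bar a_1\bar a_1^\top,\dots,\bar a_t\bar a_t^\top$. Each value is a linear measurement of $\Theta$, chosen from the previous ones. By induction, given the first $t$ values, $\Theta$ is uniform on $\mathcal K_t=\mathcal B\cap(\Theta+U_t)$.

Let $\sigma_i(t,x)$ be the $i$th largest singular value of the map $E\mapsto\Pi E\bar x$ on $U_t$. Call $\mathcal K_t$ \emph{$s$-wide} if it contains a matrix $\Theta'$ with $\dist(\Theta',\partial\mathcal B)\ge\rho^2$ and $\sigma_b(t,x(\Theta'))\ge s$. This property depends only on the first $t$ values. In Steps 1 and 2 we condition on these values and assume that $\mathcal K_t$ is $s$-wide, with $s>0$.

\emph{Step 1. For every affine subspace $\mathcal L\subset\R^{n+1}$ of dimension less than $b$,}
\[
\Pr\{\dist(\bar x(\Theta),\mathcal L)\le\rho^{n+3}s\}<\rho.
\]
There is a $b$-dimensional space in which every unit vector $v$ satisfies $sv=\Pi E\bar x(\Theta')$ for some $E\in U_t$ with $\|E\|\le1$. Choose such a $v$ for which $\zeta=((\Theta'_\circ)^{-1}v,0)$ is orthogonal to the direction of $\mathcal L$. Fix $y\in\mathcal L$ and set $\phi(\Theta)=\langle\zeta,\bar x(\Theta)-y\rangle$, so that $|\phi(\Theta)|\le\frac43\dist(\bar x(\Theta),\mathcal L)$.

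By \eqref{eq:shift}, the values of $\phi$ at $\Theta'$ and $\Theta'+\rho^2E\in\mathcal K_t$ differ by at least $(1-\frac23-\frac19)\rho^2s$. So $\sup_{\mathcal K_t}|\phi|\ge\rho^2s/9$. By Cramer's rule, $\phi(\Theta)\det\Theta_\circ$ is a polynomial of degree at most $n$, and $(3/4)^n\le\det\Theta_\circ\le(5/4)^n$. If the claim failed, Lemma~\ref{lem:remez} would give $\rho^2s\le C\rho^{-n}\rho^{n+3}s$. This is false for small $\rho$.

\emph{Step 2. If $b\ge2$ and $t\le b^2$, then $\Pr\{\sigma_{2b}(t,x(\Theta))\le\rho^{n+4}s\}<\rho$.}

Suppose not, and put $\tau=\rho^{n+3}s$. Let $X$ be the compact set of points $x\in x(\mathcal K_t)$ with $\sigma_{2b}(t,x)\le\rho\tau$. By Step 1, for every subspace of dimension less than $b$, some $x\in X$ has $\bar x$ farther than $\tau$ from it. Choose $x_1,\dots,x_b\in X$ to maximize the volume spanned by $\bar x_1,\dots,\bar x_b$. This volume is positive, and by maximality each $\bar x_i$ is farther than $\tau$ from the span of the others.

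The adjoint of $E\mapsto\Pi E\bar x_i$ is $w\mapsto\Proj_{U_t}\sym((w,0)\bar x_i^\top)$. It has norm at most $\rho\tau$ on a subspace of dimension $n-2b+1$. Let $V_i$ consist of the vectors of that subspace orthogonal to $x_1,\dots,x_b$. Then $\dim V_i\ge n-3b+1>b$. Since $U_t$ has codimension at most $b^2$, there are $w_i\in V_i$, not all zero, such that $Z=\sum_i(w_i,0)\bar x_i^\top$ has $\sym Z\in U_t$. Hence
\[
\|\sym Z\|\le b\rho\tau\max_i\|w_i\|.
\]
On the other hand, $Z^2=0$, so $\|\sym Z\|=\|Z\|/\sqrt2$. Applying $Z$ to the normalized component of $\bar x_i$ orthogonal to the other $\bar x_{i'}$ gives $\|Z\|\ge\tau\|w_i\|$ for each $i$. For small $\rho$ this is a contradiction.

\emph{Step 3.} Put $s_l=\rho^{1+l(n+4)}$. At $t=0$ all $n$ singular values are at least $1/\sqrt2\ge s_0$, so $\mathcal K_0$ is $s_0$-wide. If $b=1$, Step 1 with $\mathcal L=\{\bar a_1\}$ finishes the proof.

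Let $b\ge2$. With probability at least $1-D\rho$, we have $\dist(\Theta,\partial\mathcal B)\ge\rho^2$. Suppose this holds and $\sigma_{2b}(lb,x(\Theta))\ge s_l$. By interlacing, $\sigma_b((l+1)b,x(\Theta))\ge s_l$, so $\mathcal K_t$ is $s_l$-wide for all $t\le(l+1)b$. Step 2 then gives $\sigma_{2b}((l+1)b,x(\Theta))\ge s_{l+1}$, except on an event of probability at most $\rho$.

By induction, with probability at least $1-(D+b)\rho$, all $\mathcal K_t$ with $t\le b^2$ are $s_{b-1}$-wide. Apply Step 1 with $\mathcal L=\{\bar a_{t+1}\}$ for each $t<b^2$, and note that $\rho^{n+3}s_{b-1}=\rho^\beta$.
\end{proof}

To prove the proposition, first fix the random seed of the rule. Choose a small $r_0=r_0(n)>0$ and put $r_{k+1}=r_k^{4\beta}$. Let $E_k$ be independent and uniform on the balls of radius $r_k^4$ about zero. Set $\Theta_{k+1}=\Theta_k+E_k$ and $x_k=x(\Theta_k)$, and let $O_k$ be the closed ball with centre $x_k$ and radius $r_k$. Fix a smooth $\chi$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. Define
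\[
F_0=f_{\Theta_0},\qquad F_{k+1}(x)=F_k(x)+\chi\big((x-x_k)/r_k\big)f_{E_k}(x).
\]
The $k$th increment has $C^3$ norm at most $Cr_k$. For small $r_0$, all $\Theta_k$ are admissible, and the limit $F$ is a $C^3$ function with $\frac12I\preceq\nabla^2F\preceq\frac32I$. Give every player the cost $F$.

By \eqref{eq:shift}, $\|x_{k+1}-x_k\|\le2r_k^4$. So $O_{k+1}$ lies within $r_k/2$ of $x_k$, and by induction $F_k=f_{\Theta_k}$ on $O_k$. In particular $\nabla F_k(x_k)=0$. Hence $a^*=\lim_kx_k$ and $\|a^*-x_k\|\le r_k/2$. Outside $O_k$, the functions $F_k$, $F_{k+1}$ and $F$ agree.

Let $\mathcal H_k$ be the event that the first $kb^2$ actions of the rule, when run on $F_k$, avoid $O_k$. It is determined by $E_0,\dots,E_{k-1}$. On it, these actions and their costs are the same for $F_k$, $F_{k+1}$ and $F$. Given $E_0,\dots,E_{k-1}$, the value $F_{k+1}(a)$ can be computed from $f_{\Theta_{k+1}}(a)$. So Lemma~\ref{lem:quad}, with $\rho=r_k^4$, applies to the next $b^2$ actions and gives $\Pr(\mathcal H_k\setminus\mathcal H_{k+1})\le Cr_k^4$.

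For small $r_0$, all $\mathcal H_k$ therefore hold with probability at least $1/2$. On this event the run on $F$ satisfies, for every $t$,
\[
\|a(t)-a^*\|\ge\tfrac12r_{\lceil t/b^2\rceil}=\tfrac12r_0^{(4\beta)^{\lceil t/b^2\rceil}}.
\]
Averaging over the seed and using Fubini's theorem, we obtain one fixed $F$ for which these inequalities hold with probability at least $1/2$. Finally, $4\beta\le(n+4)^2<(n+1)^5$ and $b\ge(n+1)/8$. Thus $\ln(4\beta)/b^2<320\ln(n+1)/(n+1)^2$, which gives the stated bound for $t\ge t_0(n)$. \qed

\end{document}
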